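# Random Effects Selection by REML without Spurious Stationary Points in Sparse, Well-Conditioned Gaussian Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Pang, and Jiang (2013) select random effects by penalized REML and state oracle properties for some local maximizer, with the dimension fixed. We prove a global result in which the number $q$ of candidate random effects may grow almost exponentially. The model is Gaussian, with bounded within-cluster design and covariance and a restricted spectral condition. All entries of the random effects covariance matrix are penalized, subject to an $\ell_1$ bound and a floor on the error variance.

Let $M$ be the residual degrees of freedom and $k$ the effective number of nonzero covariance parameters. If $k^2\log(qM)(\log M)^3/M$ is small, the suitably tuned criterion has exactly one stationary point, with no condition on signal strength. Suppose also that the nonzero entries exceed a multiple of $\{\log(qM)/M\}^{1/2}$ and that the active block is far enough from singular. Then this point is the oracle REML estimator, and proximal gradient iterations approach it geometrically from every start.

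We also show that exact maximizers of the original criterion, which penalizes only the variances, lack the stated sparsity property when the weights are finite and at least one effect is active.

**Keywords:** Minimax concave penalty; Mixed-effects models; Nonconvex optimization; Oracle property

## 1. INTRODUCTION

In longitudinal and clustered studies, any recorded covariate may have an effect that varies between subjects. Deciding which ones do is a selection problem for a covariance matrix, and the usual tool for estimating that matrix is restricted maximum likelihood (REML). The restricted log-likelihood is not concave. It can have several local maxima even in a one-way layout (Gross, Drton, and Petrović 2012). A theorem asserting that one local maximizer behaves well therefore says little about the one that an algorithm returns.

Penalized likelihood selection of random effects was developed by Bondell, Krishna, and Ghosh (2010) and Ibrahim et al. (2011). Lin, Pang, and Jiang (2013), henceforth LPJ, proposed a two-stage method. They apply an adaptive LASSO penalty to the variances in the restricted likelihood, and then select the fixed effects by penalized generalized least squares. Their Theorem 1 asserts, in fixed dimension, that some local maximizer is root-$n$ consistent, sparse, and asymptotically normal. Williams and Lu (2015) penalized covariances as well.

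Later work allows the dimension to grow. Fan and Li (2012) replace the unknown covariance by a proxy. Li et al. (2018) prove consistency for a nonconcave REML criterion based on the Cholesky factor. For diagonal covariance matrices, Thompson, Wand, and Wang (2025) bound the Kullback–Leibler loss of a best subset estimator. Other authors replace the likelihood by least squares on second moments, and so in general give up likelihood efficiency (Hermann and Holzmann 2023; Gao et al. 2024; Chen, Wang, and Yu 2026). The last of these works proves selection consistency under an irrepresentable condition, for a version of the problem with known fixed effects and no semidefinite constraint. We know of no earlier result that identifies all stationary points of a likelihood criterion for selecting random effects.

The closest methods come from the general theory of nonconvex estimation. Loh and Wainwright (2015, 2017) showed that restricted strong convexity and an $\ell_1$ side constraint control all stationary points, and can make the oracle estimator the only one. Mei, Bai, and Montanari (2018) obtained uniqueness for certain $\ell_1$-penalized losses by first showing that stationary points are sparse. We use both strategies. Zwiernik, Uhler, and Richards (2017) studied a region of concavity for Gaussian linear covariance likelihoods with many independent replicates.

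These results do not apply directly to REML. The restricted likelihood is not a sum of independent terms, and the true covariance matrix lies on the boundary of the semidefinite cone. We deal with the first difficulty through an exact identity for the difference of two scores, combined with the chaos inequality of Krahmer, Mendelson, and Rauhut (2014). We deal with the second by shrinking one random effect at a time.

The resulting theorem strengthens that of LPJ in four ways. It concerns every stationary point, it allows far more candidates than observations, it needs only the minimax order of signal strength, and it covers the output of an algorithm. The penalty differs from that of LPJ, and Theorem 3 shows that a change is needed.

Sections 2 and 3 describe the two stages. Section 4 states the results, Section 5 checks the assumptions in two examples, and Section 6 discusses limitations. Proofs are in the Appendix.

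## 2. PENALIZED RESTRICTED LOG-LIKELIHOOD FOR THE COVARIANCE MATRIX

### 2.1 Model and Restricted Log-Likelihood

Let
$$y_i=X_i\beta+Z_ib_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the $b_i\sim N_q(0,D)$ and $\varepsilon_i\sim N(0,\sigma^2I_{n_i})$ are independent. The designs are nonrandom. Put $N=\sum n_i$. The stacked matrix $X$ has full column rank $p$, and $M=N-p\ge3$.

Let $d=q(q+1)/2+1$, and list the entries $D_{jl}$, $j\le l$, as $\theta_1,\dots,\theta_{d-1}$. The covariance matrix of the stacked response is $V=\sigma^2I+\sum_{a<d}\theta_aB_a$. If $z_{ij}$ is column $j$ of $Z_i$, then $B_a$ is block diagonal, with blocks $z_{ij}z_{il}^T+z_{il}z_{ij}^T$ for $j<l$ and $z_{ij}z_{ij}^T$ for $j=l$.

As the last coordinate we use the average variance $\theta_d=\operatorname{tr}(V)/N$ in place of $\sigma^2$. With $\alpha_a=\operatorname{tr}(B_a)/N$,
$$V(\theta)=\theta_dI+\sum_{a<d}\theta_a(B_a-\alpha_aI),\qquad \sigma^2=\theta_d-\sum_{a<d}\alpha_a\theta_a .$$
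Let the columns of $K$ be an orthonormal basis of the null space of $X^T$, and put $\Sigma(\theta)=K^TV(\theta)K$. Both $V$ and $\Sigma$ are linear maps on $\mathbb R^d$. Up to a constant, the restricted log-likelihood is
$$\ell^R(\theta)=-\tfrac12\log|\Sigma(\theta)|-\tfrac12y^TK\Sigma(\theta)^{-1}K^Ty. \tag{2}$$

### 2.2 Penalty and Algorithm

Let $\rho_\lambda(0)=0$ and $\rho_\lambda'(t)=(\lambda-\mu t)_+$ for $t\ge0$. This is the minimax concave penalty of Zhang (2010), and $\mu=0$ gives the LASSO. Given $\kappa\ge2$ and $R\ge1$, we maximize
$$Q^R(\theta)=\ell^R(\theta)-\frac M2\sum_{a<d}\rho_\lambda(|\theta_a|) \tag{3}$$
over the compact convex set
$$\Theta=\{\theta: D\succeq0,\ \sigma^2\ge1/\kappa,\ \|\theta\|_1\le R\}.$$
No preliminary estimator is needed. A point of $\Theta$ is *stationary* if the one-sided derivative of $Q^R$ toward every point of $\Theta$ is nonpositive. Every local maximizer is stationary.

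Write $J=-2Q^R/M$ and $J_0=J-\lambda\sum_{a<d}|\theta_a|$. The function $J_0$ is continuously differentiable. The proximal gradient iteration is
$$\theta^{t+1}=\arg\min_{\theta\in\Theta}\Big\{\nabla J_0(\theta^t)^T\theta+\frac\Gamma2\|\theta-\theta^t\|^2+\lambda\sum_{a<d}|\theta_a|\Big\}. \tag{4}$$
Each step is a strongly convex program.

## 3. COORDINATE OPTIMIZATION FOR FIXED EFFECTS

Given the first-stage estimate, put $\hat V=V(\hat\theta)$ and maximize
$$Q^f(\beta)=-\tfrac12(y-X\beta)^T\hat V^{-1}(y-X\beta)-N\sum_{j=1}^p\rho_{\lambda_2}(|\beta_j|). \tag{5}$$
After multiplication of the data by $\hat V^{-1/2}$, this is a penalized least squares problem. The coordinate algorithm of Breheny and Huang (2011) applies to it.

## 4. THEORETICAL RESULTS

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_j$ for the $j$th largest singular value. True values carry the subscript 0. Effect $j$ is *active* if $D_{0,jj}>0$, and the active block is the corresponding principal submatrix of $D_0$. Define
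$$\nu=\Big\{\frac{\log(dM)}M\Big\}^{1/2},\qquad \tau=\nu(\log M)^{3/2},\qquad k=1+\sum_{a<d}\min\Big(1,\frac{|\theta_{0a}|}\lambda\Big).$$
Thus $k$ is at most the number of nonzero parameters, and it can be much smaller.

**Assumption 1.** We have $\|z_{ij}\|^2\le\kappa$ for all $i,j$. Also $\|V(\theta_0)\|\le\kappa$, $\sigma_0^2\ge2/\kappa$, and $\|\theta_0\|_1\le R-1$.

**Assumption 2.** For all $u\in\mathbb R^d$,
$$s_{\lceil M/\kappa\rceil}\{\Sigma(u)\}\ge\|u\|/\kappa-\kappa\tau\|u\|_1,\qquad M^{-1/2}\|\Sigma(u)\|_F\le\kappa(\|u\|+\tau\|u\|_1).$$

**Assumption 3.** We have $\mu>0$, and each nonzero entry of $D_0$ has absolute value at least $2\lambda/\mu$. The eigenvalues of the active block are at least $g\lambda$, where $g$ is the largest number of nonzero entries in a row of $D_0$.

Assumption 2 is of restricted eigenvalue type. It asks that a sparse change in the parameter be visible in a fixed fraction of the contrasts. No irrepresentable condition is imposed.

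The *oracle estimator* $\theta^\circ$ maximizes $\ell^R$ over the points of $\Theta$ that vanish wherever $\theta_0$ does. Below, $C=\kappa^{A_0}$ and $c=1/C$, where $A_0$ is a sufficiently large absolute constant. All quantities, including $\kappa$, may depend on the sample size.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that
$$\lambda\ge C\nu,\qquad 0\le\mu\le c,\qquad \lambda R\le c,\qquad \tau^2R\le c\lambda,\qquad k\tau^2\le c. \tag{6}$$
Then 1a–1c hold with probability at least $1-C/M$.

- **1a** Every stationary point $\hat\theta$ of $Q^R$ satisfies $\|\hat\theta-\theta_0\|\le Ck^{1/2}\lambda$ and $\|\hat\theta-\theta_0\|_1\le Ck\lambda$.
- **1b** If also $k(\lambda+\tau)\le c$, then $Q^R$ has exactly one stationary point $\hat\theta$. It is the global maximizer, and it retains at most $Ck$ random effects.
- **1c** If the condition of 1b and Assumption 3 hold, then $\hat\theta=\theta^\circ$. The matrix $\hat D$ has the same zeros and signs as $D_0$, and $\|\hat\theta-\theta_0\|_\infty\le C(\log M/M)^{1/2}$. Moreover, $Q^R$ decreases strictly along every segment in $\Theta$ that starts at $\hat\theta$.
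- **1d** Under the conditions of 1c, suppose that $Ck\tau(\log M)^{1/2}\to0$. Let $T$ be the support of $\theta_0$, and let $\mathcal I$ be the Fisher information of (2) for $\theta_T$ at $\theta_0$. For any nonrandom unit vectors $w$,
$$w^T\mathcal I^{1/2}(\hat\theta_T-\theta_{0T})\to_d N(0,1).$$

Parts 1a and 1b allow $D_0$ to have arbitrarily small entries and a singular active block. Part 1d gives the efficient covariance and has no bias term. The choice
$$\lambda=C\nu,\qquad \mu=c,\qquad R=c/\{\lambda(\log M)^3\}$$
satisfies the first four conditions in (6) without knowledge of $k$. For bounded $\kappa$, $k$, and $\|\theta_0\|_1$, it allows $\log q=O(M^\gamma)$ for any $\gamma<1$.

With this choice and fixed $\kappa$, the required signal has order $\{\log(qM)/M\}^{1/2}$. A standard argument shows that this order is necessary when $N=O(M)$ and $\log M=O(\log q)$. Start from a model satisfying Assumption 1 with at least $q/2$ inactive effects, and give one of them variance $t$. The Kullback–Leibler divergence from the starting model is at most $\frac14t^2\|V(\theta_0)^{-1}\|^2\|B_a\|_F^2=O(Nt^2)$. By Fano's inequality, no method reliably finds the added effect if $t^2$ is a small multiple of $\log q/N$.

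**Corollary 1.** Take $\Gamma=Cd$. Under the conditions of 1b, on the event of Theorem 1, iteration (4) converges to $\hat\theta$ from every start in $\Theta$. Under the conditions of 1c with $\kappa$ fixed, it is within $\epsilon<1$ of $\theta^\circ$ after $O\{d^2R^4\log(dR/\epsilon)\}$ steps.

The second stage inherits the oracle property. Let $\beta_{10}$ consist of the nonzero fixed effects, and let $X_{(1)}$ contain the corresponding columns of $X$.

**Theorem 2.** Assume the conditions of 1c. Suppose that $N\le\kappa M$ and that the eigenvalues of $X^TX/N$ lie in $[1/\kappa,\kappa]$. Let $\lambda_2\ge C(\log N/N)^{1/2}$, and suppose that the entries of $\beta_{10}$ have absolute value at least $2\lambda_2/\mu$.

- **2a** With probability at least $1-C/M$, $Q^f$ is strictly concave and its maximizer $\hat\beta$ has the same zeros and signs as $\beta_0$.
- **2b** Under the condition of 1d, for any nonrandom unit vectors $w$,
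$$w^T\{X_{(1)}^TV(\theta_0)^{-1}X_{(1)}\}^{1/2}(\hat\beta_1-\beta_{10})\to_d N(0,1).$$

The last theorem explains why (3) penalizes the covariances. Consider instead
$$\ell^R(\theta)-\sum_{j=1}^qw_jf(D_{jj}),\qquad D\succeq0,\ \sigma^2>0. \tag{7}$$
Here $f\ge0$ may depend on $n$, satisfies $f(0)=0$, and is differentiable on $(0,\infty)$. The weights $w_j\in(0,\infty)$ may depend on the data.

**Theorem 3.** Let $M\to\infty$ under Assumptions 1 and 2, with $q$, $D_0$, $\sigma_0^2$, $\kappa$, and $R$ fixed. Suppose that some but not all effects are active and that the active block is positive definite.

- **3a** Suppose that $\liminf_{t\downarrow0}f(t)/\sqrt t=0$. Let $\hat\theta$ be local maximizers of (7) such that $\hat\theta-\theta_0=O_p(M^{-1/2})$ and $w_jf'(\hat D_{jj})=o_p(M^{1/2})$ for active $j$. Then
$$P(\hat D_{jj}=0\text{ for all inactive }j)\to0.$$
- **3b** Suppose that $\liminf_{t\downarrow0}f(t)/\sqrt t>0$. Then, almost surely, (7) has a local maximizer with $D=0$.

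The criterion of LPJ has $f(t)=\lambda_{1n}t$ with $\lambda_{1n}=o(\sqrt n)$, and its active weights are $O_p(1)$. When the weights are finite it falls under 3a. The sparsity assertion in their Theorem 1 thus fails for exact local maximizers. Their algorithm also rounds a row to zero once its variance is small, and Theorem 3 says nothing against that rounded estimator.

The norm of row $j$ of a Cholesky factor is $D_{jj}^{1/2}$. A weighted sum of all these row norms therefore falls under 3b.

## 5. EXAMPLES

**Example 1 (fixed dimension).** Fix $q$, $D_0$, and $\sigma_0^2>0$, with a positive definite active block. Let the cluster sizes and the entries of the $Z_i$ be bounded. Suppose that the eigenvalues of $M^{-1}$ times the full Fisher information of (2) are bounded away from zero. Then all conditions of Theorem 1 hold for large $M$ with
$$\kappa=\log M,\qquad R=M^{1/4},\qquad\lambda=M^{-1/3},\qquad\mu=M^{-1/6}.$$
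These choices involve no unknown constants.

**Example 2 (more candidates than clusters).** Let all clusters have a fixed size $m\ge2$, and let $q\ge n$ and $\tau\to0$. The first column of each $Z_i$ consists of ones. The other entries are independent and uniformly bounded, with mean zero and variance one. Up to scaling, this includes the distribution of $Z_i$ in the first two simulations of LPJ.

There is a constant $b>0$ with the following property. For each $\epsilon>0$, Assumption 2 holds for some fixed $\kappa$ and all large $n$ with probability at least $1-\epsilon$. It does so simultaneously for all $X$ with $p\le bn/4$, so $X$ may share columns with the $Z_i$. Assumption 1 holds, for large enough $\kappa$ and $R$, if $\sigma_0^2$ is fixed and $\sum_{j,l}|D_{0,jl}|$ is bounded. The theorems then apply conditionally on the design.

## 6. REMARKS

The floor on $\sigma^2$ cannot simply be removed. Take $p=0$, a common cluster size $2\le m<q$, and independent $Z_i$ with densities. Choose $w\ne0$ orthogonal to $y_1$, and let $D$ be a positive multiple of the projection onto $(Z_1^Tw)^\perp$. Almost surely, $Z_1DZ_1^T$ has null space spanned by $w$, and the other blocks are nonsingular. Hence $\ell^R\to\infty$ as $\sigma^2\downarrow0$.

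Uniqueness is proved for $k$ up to about $(M/\log q)^{1/2}$, whereas 1a allows $k$ up to about $M/\log q$, in both cases apart from powers of $\log M$. We do not know whether uniqueness holds in the larger range. For exact selection with bounded $\|\theta_0\|_1$ little is lost, because Assumption 3 already forces $k=O(1/\lambda)$.

Assumption 3 restricts the nonzero covariances as well as the variances. Large clusters are covered only through powers of $\kappa$, which we have not optimized. Tuning by BIC is not analyzed.

## APPENDIX: PROOFS

### A.1 Notation and Cited Inequalities

The symbols $\lesssim$ and $\gtrsim$ hide fixed powers of $\kappa$ that do not depend on $A_0$. The same is true of $O(\cdot)$ in A.2 and A.3. The exponent $A_0$ is chosen last. Condition (6) implies $\tau\le1$, $R\le M$, and $\tau R\le c$. Put
$$\Lambda=\tau\sqrt M,\qquad\eta=(\log M/M)^{1/2},\qquad |u|_*=\|u\|+\tau\|u\|_1.$$
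With $\Sigma_0=\Sigma(\theta_0)$, define
$$\xi=\Sigma_0^{-1/2}K^Ty\sim N(0,I_M),\qquad G(u)=\Sigma_0^{-1/2}\Sigma(u)\Sigma_0^{-1/2},\qquad W_\theta=G(\theta)^{-1}.$$
Write $G_a=G(e_a)$, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\zeta(A)=\xi^TA\xi-\operatorname{tr}A$. We have $G(\theta_0)=I$. Assumptions 1 and 2 give
$$\|V(u)\|+\|G(u)\|\lesssim\|u\|_1,\qquad\|G(u)\|_F\lesssim\sqrt M\,|u|_*,\qquad\|W_\theta\|\le\kappa^2\quad(\theta\in\Theta).$$
Up to a constant, $J=L+\sum_{a<d}\rho_\lambda(|\theta_a|)$, where $L(\theta)=M^{-1}\{\log|G(\theta)|+\xi^TW_\theta\xi\}$. Differentiation gives
$$M\nabla L(\theta)^Tu=\operatorname{tr}\{W_\theta G(u)\}-\xi^TW_\theta G(u)W_\theta\xi. \tag{A.1}$$

We use the following known inequalities. Their constants are absolute.

**(I)** For fixed $A$ and $x\ge1$, $|\zeta(A)|\lesssim\|A\|_F\sqrt x+\|A\|x$ with probability at least $1-2e^{-x}$. This is the Hanson–Wright inequality (Rudelson and Vershynin 2013).

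**(II)** Let the $A_i$ be fixed symmetric $M\times M$ matrices, and let the $g_i$ be independent signs or standard normals. For $1\le r\le2\log M$, the $L^r$ norm of $\|\sum g_iA_i\|$ is $\lesssim(\log M)^{1/2}\|\sum A_i^2\|^{1/2}$. This follows by integrating Theorem 4.1 of Tropp (2012).

**(III)** Let $\mathcal A$ be a set of matrices with Frobenius norms at most $f$ and operator norms at most $h$. Let $\gamma$ bound $\int_0^h\{\log\mathcal N(\epsilon)\}^{1/2}d\epsilon$, where $\mathcal N$ is the covering number of $\mathcal A$ in operator norm. For $x\ge1$, with probability at least $1-2e^{-x}$,
$$\sup_{A\in\mathcal A}|\zeta(A^TA)|\lesssim(\gamma+h\sqrt x)(\gamma+f)+h^2x.$$
See Theorem 3.1 and (2.1) of Krahmer, Mendelson, and Rauhut (2014).

**(IV)** For a set of symmetric matrices and $r\ge1$, the $L^r$ norm of $\sup_A|\zeta(A)|$ is at most a constant times that of $\sup_A|\xi^TA\xi'|$. Here $\xi'$ is an independent copy of $\xi$. See Theorem 2.5 of the same paper.

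### A.2 Three Lemmas

Let $\Theta_1=\{\theta'\in\Theta:\|\theta'-\theta_0\|_1\le1\}$. Call the following matrices and their transposes *basic*:

- $G(v)$, where $\|v\|_1\le1$;
- $W_{\theta'}$, where $\theta'\in\Theta_1$;
- $W_\theta G(v)$, where $\theta=\theta'+tv\in\Theta$, $\theta'\in\Theta_1$, $\|v\|_1=1$, and $0\le t\le2R$.

The identity is basic. Let $\mathcal F$ be the set of products of two basic matrices.

**Lemma 1.** Under Assumption 1, with $R\le M$, there is an event $\Omega$ with $P(\Omega^c)\lesssim1/M$ on which
$$|\zeta(FF')|\lesssim\Lambda(\|F\|_F+\|F'\|_F+\Lambda)\qquad\text{for all }F,F'\in\mathcal F.$$

*Proof.* We begin with Maurey's empirical method. A vector $v$ with $\|v\|_1\le1$ is the mean of a random element of $\{0,\pm e_1,\dots,\pm e_d\}$. Let $\bar v$ be the average of $j$ independent copies. Symmetrization and (II) give $E\|G(\bar v-v)\|\lesssim(\log M/j)^{1/2}$. There are at most $(2d+1)^j$ such averages. Hence the first basic family satisfies
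$$\log\mathcal N(\epsilon)\lesssim\epsilon^{-2}\log(dM)\log M. \tag{A.2}$$
The identity $W_{\theta_1}-W_{\theta_2}=W_{\theta_1}G(\theta_2-\theta_1)W_{\theta_2}$ transfers (A.2) to the second family.

For the third family, write $\theta_i=\theta_i'+t_iv_i$, $W_i=W_{\theta_i}$, and $Y_i=G(v_i)$ for two of its members. Then
$$W_1Y_1-W_2Y_2=W_1(Y_1-Y_2)+W_1\{G(\theta_2'-\theta_1')+t_2(Y_2-Y_1)+(t_2-t_1)Y_1\}W_2Y_2.$$
Both $W_2Y_2$ and $t_2W_2Y_2=I-W_2G(\theta_2')$ have norm $\lesssim1$. The norm of the difference is therefore
$$\lesssim\|Y_1-Y_2\|+\|G(\theta_1'-\theta_2')\|+|t_1-t_2|,$$
with no factor of $R$. Since $0\le t\le2M$, (A.2) holds for this family too.

Basic matrices have norm $\lesssim1$, so (A.2) extends to $\mathcal A=\{F^T\pm F':F,F'\in\mathcal F\}$. For $\epsilon<1/M$, use instead the volume bound $\log\mathcal N(\epsilon)\lesssim M^2\log(2/\epsilon)$. The entropy integral is then $\lesssim\Lambda$.

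Apply (III) with $x=2\log M$ to each of the $O(\log M)$ sets $\{A\in\mathcal A:\|A\|_F\le2^j\Lambda\}$, $j\ge0$, needed to exhaust $\mathcal A$. This gives $|\zeta(A^TA)|\lesssim\Lambda(\|A\|_F+\Lambda)$ on $\mathcal A$. Finally, $4\zeta(FF')=\zeta(A_+^TA_+)-\zeta(A_-^TA_-)$ for $A_\pm=F^T\pm F'$. ∎

**Lemma 2.** Assume also Assumption 2. Let $\theta=\theta_0+\Delta\in\Theta_1$, and put $E=G(\Delta)$, $W=W_\theta$, and $Y=G(v)$ for any $v\in\mathbb R^d$. On $\Omega$,
$$M\nabla L(\theta)^Tv=\langle Y,WEW\rangle-\zeta(Y)+O\{M\tau(|\Delta|_*\|v\|_1+|v|_*\|\Delta\|_1)\}. \tag{A.3}$$
Moreover,
$$|\langle Y,WEW-E\rangle|\lesssim\min\{\|Y\|_F\|E\|\|E\|_F,\ \|Y\|\|E\|_F^2\}. \tag{A.4}$$

*Proof.* Since $W=I-EW=I-WE$, we have $W-W^2=WEW$ and $WYW=Y-EWYW-YWE$. Thus (A.1) equals
$$\langle Y,WEW\rangle-\zeta(Y)+\zeta(EW\cdot YW)+\zeta(EW\cdot Y).$$
Divide $E$ by $\|\Delta\|_1$ and $Y$ by $\|v\|_1$, and apply Lemma 1 to the last two terms. This gives (A.3). Inequality (A.4) follows from $WEW-E=-E^2W(I+W)$. ∎

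**Lemma 3.** Under the conditions of 1a, there are $\delta,c_1\gtrsim1$ and $C_1\lesssim1$, with $\delta\le1/(4\kappa^2)$, for which the following holds on $\Omega$. If $\theta,\theta'\in\Theta$, $\|\theta'-\theta_0\|_1\le\delta$, and $u=\theta-\theta'$, then
$$\{\nabla L(\theta)-\nabla L(\theta')\}^Tu\ge c_1\|u\|^2-C_1\tau^2\|u\|_1^2\qquad\text{if }\|u\|\le1, \tag{A.5}$$
$$\nabla L(\theta)^Tu\ge c_1\qquad\text{if }\|u\|\ge1. \tag{A.6}$$

*Proof.* Write $t=\|u\|_1>0$, $U=G(u)$, $W=W_\theta$, $W'=W_{\theta'}$, and $E'=G(\theta'-\theta_0)$. We have $\|E'\|\lesssim\delta$, and we take $\delta$ so small that $\|E'\|\le1$. Put
$$H=WU=I-WG(\theta').$$
Then $\|H\|\lesssim1$, and $H/t$ is basic.

Let $j=\lceil M/\kappa\rceil$ and $s=s_j(U)$. Assumption 2 gives $s\ge\kappa^{-2}\|u\|-\tau t$. On some subspace of dimension $j$ we have $\|Uw\|\ge s\|w\|$. For such $w$, the vector $x=G(\theta)w$ satisfies $H^Tx=Uw$ and $\|x\|\le2\|w\|+\|Uw\|$. Since $G(\theta)$ is invertible, $s_j(H)\ge s/(2+s)\ge\min(s,1)/3$. Consequently, for some $c_2\gtrsim1$,
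$$M^{-1}\|H\|_F^2\ge c_2\min(\|u\|^2,1)-\tau^2t^2. \tag{A.7}$$

From (A.1) and $W'-W=W'UW=WUW'$ we obtain the exact identity
$$\begin{aligned}M\{\nabla L(\theta)-\nabla L(\theta')\}^Tu&=\xi^T(W'UWUW'+WUW'UW)\xi-\operatorname{tr}(UWUW')\\&=\operatorname{tr}(HW'H^T)+\operatorname{tr}\{UWU(W'^2-W')\}+\zeta(W'U\cdot HW')+\zeta(HW'\cdot H^T).\end{aligned}$$
In the last line, the first term is at least $\|H\|_F^2/2$. The second is $O(\delta M|u|_*^2)$, because $W'^2-W'=-W'^2E'$. By Lemma 1, the other two are $O\{\Lambda t(\|U\|_F+\Lambda t)\}=O(M\tau t|u|_*)$. For small $\delta$, (A.7) and Young's inequality give (A.5).

For (A.6), use $I-W=H+WE'$ and $W=(I-H)W'$ in (A.1). This gives
$$M\nabla L(\theta)^Tu=\|H\|_F^2+\langle H,WE'\rangle-\zeta(H\cdot W')+\zeta(H\cdot HW').$$
The second term is $O(\delta M)$. By Lemma 1, the last two are $O\{M(\tau t+\tau^2t^2)\}$. Since $\tau t\le2\tau R\le2c$, (A.7) gives (A.6). ∎

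Because $|\alpha_a|\le2\kappa$, the constraints $\sigma^2\ge1/\kappa$ and $\|\theta\|_1\le R$ hold strictly whenever $\|\theta-\theta_0\|_1\le\delta$.

### A.3 Proof of Theorem 1

By (I) and a union bound,
$$\|\nabla L(\theta_0)\|_\infty=M^{-1}\max_a|\zeta(G_a)|\le\lambda/4$$
outside an event of probability $\lesssim1/M$. We work on $\Omega$ and assume this bound. We may take $\mu\le\min(1/8,c_1/4)$. Let
$$T=\{d\}\cup\{a<d:|\theta_{0a}|>\lambda\}.$$
Then $|T|\le k$ and $\|\theta_{0,T^c}\|_1\le k\lambda$. Under Assumption 3, $T$ is the support of $\theta_0$ and $|T|=k$.

For $u=\theta-\theta'$, let $S(\theta,\theta')$ be minus the one-sided derivative of $J$ at $\theta$ in direction $-u$. At a stationary point, $S(\theta,\theta')\le0$ for all $\theta'\in\Theta$. We have
$$S(\theta,\theta')=\nabla L(\theta)^Tu+\sum_{a<d}\pi_a,$$
where $\pi_a=\rho_\lambda'(|\theta_a|)\operatorname{sgn}(\theta_a)u_a$ if $\theta_a\ne0$, and $\pi_a=-\lambda|u_a|$ otherwise. In both cases,
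$$\pi_a\ge-\rho_\lambda'(|\theta_a|)|u_a|,\qquad \pi_a\ge\rho_\lambda'(|\theta_a|)(|u_a|-2|\theta_a'|). \tag{A.8}$$
Let $\theta'$ be as in Lemma 3. By (A.6) and (A.8),
$$S(\theta,\theta')\ge c_1-2\lambda R\ge c_1/2\qquad\text{if }\|u\|\ge1. \tag{A.9}$$
Also, $\|u\|_1^2\le2k\|u\|^2+4R\|u_{T^c}\|_1$. Therefore (6) gives
$$C_1\tau^2\|u\|_1^2\le\frac{c_1}4\|u\|^2+\frac\lambda4\|u_{T^c}\|_1. \tag{A.10}$$

**Proof of 1a.** Let $\theta$ be stationary and take $\theta'=\theta_0$. By (A.9), $\|u\|<1$. For $a\notin T$, (A.8) gives
$$\pi_a\ge(1-\mu)\lambda|u_a|-\mu u_a^2-2\lambda|\theta_{0a}|.$$
For the remaining $a<d$ it gives $\pi_a\ge-\lambda|u_a|$. Combining these bounds with (A.5) and (A.10), we get
$$0\ge S(\theta,\theta_0)\ge\frac{c_1}2\|u\|^2+\frac\lambda4\|u_{T^c}\|_1-\frac54\lambda\sqrt k\,\|u\|-2k\lambda^2.$$
Hence $\|u\|\lesssim\sqrt k\lambda$, and then $\|u\|_1\lesssim k\lambda$.

**Proof of 1b.** Let $\hat\theta=\theta_0+\Delta$ be stationary. By the proof of 1a, $\|\Delta\|_1\le\delta$ and $|\Delta|_*\lesssim\sqrt k\lambda$. Call a coordinate $a<d$ *large* if $|\hat\theta_a|\ge2\lambda$ or $|\partial_aL(\hat\theta)|\ge\lambda/2$.

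At most $|T|+\|\Delta\|^2/\lambda^2\lesssim k$ coordinates are large for the first reason. Suppose that $t$ coordinates are large for the second. We count them as in Bickel, Ritov, and Tsybakov (2009). Let $v$ equal the sign of the gradient on these coordinates and zero elsewhere. By (A.3),
$$t\lambda/4\le\{\nabla L(\hat\theta)-\nabla L(\theta_0)\}^Tv\lesssim|\Delta|_*|v|_*\lesssim\sqrt k\lambda(\sqrt t+\tau t).$$
Since $k\tau^2\le c$, it follows that $t\lesssim k$.

Next we show that every nonzero row of $\hat D$ contains a large coordinate. Suppose that row $j$ is nonzero and contains none. Keeping $\theta_d$ fixed, replace $\hat D$ by
$$(I-\epsilon e_je_j^T)\hat D(I-\epsilon e_je_j^T).$$
This curve lies in $\Theta$ for small $\epsilon\ge0$. Its tangent $w\ne0$ has $w_a=-\hat\theta_a$ for off-diagonal entries of row $j$, $w_a=-2\hat\theta_a$ for the diagonal entry, and $w_a=0$ otherwise. The derivative of $J$ in direction $w$ is at most
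$$\{\lambda/2-(1-2\mu)\lambda\}\|w\|_1<0.$$
The directional derivative is continuous in the direction, so it is also negative along a short chord of the curve. This contradicts stationarity. Thus $\hat D$ has $\lesssim k$ nonzero rows.

Let $\tilde\theta$ be another stationary point, and put $u=\tilde\theta-\hat\theta$. Then $\|u\|\le2\delta\le1$. Since $u$ has $\lesssim k^2$ nonzero coordinates, $\|u\|_1\lesssim k\|u\|$. The function $\rho_\lambda(|x|)+\mu x^2/2$ is convex. Adding the two stationarity inequalities and using (A.5) therefore gives
$$\mu\|u\|^2\ge\{\nabla L(\tilde\theta)-\nabla L(\hat\theta)\}^Tu\ge\{c_1-O(k^2\tau^2)\}\|u\|^2.$$
Since $k\tau\le c$, this forces $u=0$. A global maximizer exists by compactness and is stationary, so it equals $\hat\theta$.

**Proof of 1c.**

*Step 1: the linearized estimator.* Let $\mathcal E$ be the span of $\{G_a:a\in T\}$, and let $\Pi$ be the Frobenius projection onto $\mathcal E$. The Gram matrix of these $G_a$ is $2\mathcal I$. Assumption 2 and $k\tau^2\le c$ show that its eigenvalues are $\gtrsim M$. In particular,
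$$\|A\|\lesssim(k/M)^{1/2}\|A\|_F\qquad(A\in\mathcal E). \tag{A.11}$$
Define $\theta^1=\theta_0+\Delta^1$, where $\Delta^1$ is supported on $T$ and
$$\Delta_T^1=(2\mathcal I)^{-1}\{\zeta(G_a)\}_{a\in T}.$$
Then $E_1=G(\Delta^1)$ equals $\Pi(\xi\xi^T-I)$. Each coordinate of $\Delta_T^1$ is $\zeta(A)$ for some fixed $A\in\mathcal E$ with $\|A\|_F\lesssim M^{-1/2}$. Each $G_a-\Pi G_a$ has Frobenius norm $\lesssim\sqrt M$ and operator norm $\lesssim\sqrt k$. By (I), outside an event of probability $\lesssim1/M$,
$$\|\Delta^1\|_\infty\lesssim\eta,\qquad\max_a|\zeta(G_a-\Pi G_a)|\lesssim M\nu. \tag{A.12}$$

We also need the bound
$$\|E_1\|\lesssim\sqrt k\,\eta. \tag{A.13}$$
For symmetric matrices $A_a$ and a symmetric array $\Psi$, diagonalizing $\Psi$ shows that $\sum_{a,b}\Psi_{ab}A_aA_b\preceq\|\Psi\|\sum_aA_a^2$. Let $F_1,\dots,F_k$ be an orthonormal basis of $\mathcal E$. Then $\sum F_a^2=\sum_{a,b\in T}\{(2\mathcal I)^{-1}\}_{ab}G_aG_b$, so $\|\sum F_a^2\|\lesssim k/M$.

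Now $E_1=\sum\zeta(F_a)F_a$. Take $r=2\log M$. By (IV), it suffices to bound the $L^r$ norm of $\|\sum(\xi^TF_a\xi')F_a\|$. Given $\xi'$, the sum is a Gaussian matrix series with variance $\sum\Psi_{ab}F_aF_b$, where $\Psi_{ab}=\xi'^TF_aF_b\xi'$. The mean of $\Psi$ is $I$. By (I) and Minkowski's inequality, the $L^r$ norm of $\|\Psi-I\|_F$ is
$$\lesssim r\Big(\sum_{a,b}\|F_aF_b\|_F^2\Big)^{1/2}\lesssim rk/\sqrt M\lesssim1.$$
Thus (II) bounds the $L^r$ norm of $\|E_1\|$ by $O(\sqrt k\eta)$. Markov's inequality gives (A.13) with probability at least $1-M^{-2}$. We assume (A.12) and (A.13) from now on.

*Step 2: the oracle estimator.* Let $\mathcal B$ be the set of $\theta$ supported on $T$ with $\|\theta-\theta_0\|_\infty\le\lambda$. On $\mathcal B$ we have $\|\theta-\theta_0\|_1\le k\lambda\le\delta$ and $\|D-D_0\|\le g\lambda$. Assumption 3 therefore gives $\mathcal B\subset\Theta$. By (A.12), $\theta^1\in\mathcal B$.

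For $v$ supported on $T$, we have $\langle G(v),E_1\rangle=\zeta\{G(v)\}$. Lemma 2, (A.12), and (A.13) give
$$|\nabla L(\theta^1)^Tv|\lesssim(k\eta^2+k\tau\eta)\|v\|\lesssim k\tau\eta\|v\|.$$
Let $\theta^\circ$ be any oracle maximizer, and put $u=\theta^\circ-\theta^1$. Optimality gives $\nabla L(\theta^\circ)^Tu\le0$, so $\|u\|<1$ by (A.6). Then (A.5) and (A.10) give $c_1\|u\|^2/2\le-\nabla L(\theta^1)^Tu$. Hence
$$\|\theta^\circ-\theta^1\|\lesssim k\tau\eta,\qquad\|\theta^\circ-\theta_0\|_\infty\lesssim\eta. \tag{A.14}$$
It follows that $\theta^\circ$ lies in the relative interior of $\mathcal B$, so $\partial_aL(\theta^\circ)=0$ for $a\in T$. For $a\in T\setminus\{d\}$, the coordinate $\theta_a^\circ$ has the correct sign and $|\theta_a^\circ|\ge\lambda/\mu$.

For $a\notin T$, apply Lemma 2 with $v=e_a$ and the second bound in (A.4). We obtain
$$M\partial_aL(\theta^\circ)=-\zeta(G_a-\Pi G_a)+\langle G_a,G(\theta^\circ-\theta^1)\rangle+O(Mk\tau\eta).$$
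By (A.12) and (A.14), this is $O(M\nu)$. Therefore $|\partial_aL(\theta^\circ)|\le\lambda/4$.

*Step 3: monotonicity along segments.* Take any $\theta\in\Theta$, and put $\theta'=\theta^\circ$ and $u=\theta-\theta^\circ$. For $a\in T\setminus\{d\}$ we have $\rho_\lambda'(|\theta_a|)\le\mu|u_a|$, so $\pi_a\ge-\mu u_a^2$. For $a\notin T$, (A.8) gives $\pi_a\ge\lambda|u_a|-\mu u_a^2$. Combining these bounds with Step 2, (A.5), (A.9), and (A.10) yields
$$S(\theta,\theta^\circ)\ge\frac{c_1}2\min(\|\theta-\theta^\circ\|^2,1)\qquad\text{for all }\theta\in\Theta. \tag{A.15}$$
No point other than $\theta^\circ$ is stationary, so $\hat\theta=\theta^\circ$. For $u\ne0$, the Lipschitz function $t\mapsto J(\theta^\circ+tu)$ has left derivative $S(\theta^\circ+tu,\theta^\circ)/t>0$ on $(0,1]$. It is therefore strictly increasing.

**Proof of 1d.** We have $w^T\mathcal I^{1/2}\Delta_T^1=\zeta(A)$, where $A=G(\mathcal I^{-1/2}w)/2$ and the argument is extended by zeros outside $T$. The variance is $2\|A\|_F^2=1$, and $\|A\|\to0$ by (A.11). After diagonalizing $A$, Lyapunov's theorem gives $\zeta(A)\to_dN(0,1)$. Finally, by (A.14),
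$$\|\mathcal I^{1/2}(\theta^\circ-\theta^1)_T\|\lesssim\sqrt M\,k\tau\eta=k\tau(\log M)^{1/2},$$
so this remainder tends to zero. ∎

### A.4 Proof of Corollary 1

We use the error bound method of Luo and Tseng (1993). Lemma 1 gives $\|\xi\|^2\lesssim M$. The second derivative of $L$ in direction $u$ is
$$M^{-1}\{2\xi^TWUWUW\xi-\operatorname{tr}(WUWU)\}.$$
Its absolute value is $\lesssim\|u\|_1^2\le d\|u\|^2$. Hence $\nabla J_0$ is $\Gamma$-Lipschitz on $\Theta$.

Put $\epsilon_t=2\Gamma\|\theta^{t+1}-\theta^t\|$. Strong convexity and optimality in (4) give
$$J(\theta^t)-J(\theta^{t+1})\ge\frac{\epsilon_t^2}{8\Gamma},\qquad S(\theta^{t+1},\theta')\le\epsilon_t\|\theta^{t+1}-\theta'\|\quad(\theta'\in\Theta).$$
Thus $\epsilon_t\to0$. The update map is continuous, so every limit point is a fixed point and hence stationary. Part 1b now gives convergence.

Under the conditions of 1c, put $u=\theta^{t+1}-\theta^\circ$ and $h_t=J(\theta^t)-J(\theta^\circ)$. Since $\|u\|\le2R$, (A.15) gives $\|u\|\lesssim R^2\epsilon_t$. Convexity of $J+\Gamma\|\cdot\|^2/2$ gives
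$$h_{t+1}\le\epsilon_t\|u\|+\Gamma\|u\|^2/2\lesssim\Gamma^2R^4(h_t-h_{t+1}).$$
For fixed $\kappa$, $h_t$ therefore halves every $O(d^2R^4)$ steps. Since $\|\nabla J_0(\theta^\circ)\|_\infty\le2\lambda$, we have $h_0\lesssim\Gamma R^2$. Finally, $\|u\|^2\lesssim R^4\epsilon_t^2\lesssim\Gamma R^4h_t$. ∎

### A.5 Proof of Theorem 2

By (A.14), $\hat\theta$ lies in a nonrandom set $\mathcal B'\subset\mathcal B$ of $\ell_1$ radius $\lesssim k\eta$ about $\theta_0$. On $\mathcal B'$, both $V(\theta)$ and its inverse have norm $\lesssim1$. Since $\mu\le c$, $Q^f$ is strictly concave.

Let $\beta(\theta)$ be the generalized least squares estimator on the true support, computed with $V(\theta)$. For a unit vector $w$ and a column $x_j$ of $X$, consider
$$\sqrt N\,w^T\{\beta_1(\theta)-\beta_{10}\}\qquad\text{and}\qquad N^{-1/2}x_j^TV(\theta)^{-1}\{y-X\beta(\theta)\}.$$
Each has the form $h(\theta)^Te$, where $e=y-X\beta_0$ and $h$ is nonrandom. The eigenvalue bounds give $\|h(\theta)\|\lesssim1$ and $\|h(\theta)-h(\theta')\|\lesssim\|V(\theta-\theta')\|$.

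The entropy bounds in Lemma 1 apply also to $\{V(v):\|v\|_1\le1\}$, because $N\le\kappa M$. Dudley's inequality and Gaussian concentration therefore give, with probability at least $1-N^{-2}$,
$$\sup_{\theta\in\mathcal B'}|\{h(\theta)-h(\theta_0)\}^Te|\lesssim k\eta\Lambda=k\tau(\log M)^{1/2}. \tag{A.16}$$
Take a union bound over coordinates and columns, and use Gaussian tail bounds at $\theta_0$. Outside an event of probability $\lesssim1/M$, both $\|\beta(\hat\theta)-\beta_0\|_\infty$ and $N^{-1}\|X^T\hat V^{-1}\{y-X\beta(\hat\theta)\}\|_\infty$ are at most $\lambda_2/2$.

The active coordinates of $\beta(\hat\theta)$ thus have the correct signs and lie where the penalty is flat. The inactive coordinates satisfy the subgradient condition. Hence $\hat\beta=\beta(\hat\theta)$, which proves 2a.

The statistic in 2b is exactly standard normal when $\hat\beta$ is replaced by $\beta(\theta_0)$. By (A.16), this replacement changes it by $o_p(1)$. ∎

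### A.6 Proof of Theorem 3

**Proof of 3a.** Now let $T$ consist of $d$ and all coordinates of the active block, and define $\mathcal E$ and $\Pi$ accordingly. Let $\Omega'$ be the event that all inactive variances of $\hat D$ vanish and its active block is positive definite. By consistency, it suffices to show that $P(\Omega')\to0$. On $\Omega'$, the first-order conditions give $M\partial_aL(\hat\theta)=o_p(\sqrt M)$ for $a\in T$.

Fix an inactive $j$ and an active $l$, and let $a_*$ index $D_{jl}$. Let $h$ be the diagonal entry for $l$ in the inverse of the active block of $\hat D$. Perturb $\hat\theta$ by setting
$$D_{jj}=t,\qquad D_{jl}=D_{lj}=\pm(t/h)^{1/2}.$$
The Schur complement is zero, so this point is feasible for small $t$. Criterion (7) changes by
$$\pm(t/h)^{1/2}\partial_{a_*}\ell^R(\hat\theta)+O(t)-w_jf(t).$$
Along some sequence $t\downarrow0$, the last term is $o(\sqrt t)$. Local maximality therefore forces $\partial_{a_*}\ell^R(\hat\theta)=0$ on $\Omega'$.

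Choose $v$ supported on $T\cup\{a_*\}$, with $v_{a_*}=1$, such that $Y=G(v)=G_{a_*}-\Pi G_{a_*}$. Since $d$ is fixed, Assumption 2 gives $\|v\|=O(1)$, $\|Y\|=O(1)$, and $\|Y\|_F^2\asymp M$. On $\Omega'$ we have $M\nabla L(\hat\theta)^Tv=o_p(\sqrt M)$. Also, $G(\hat\theta-\theta_0)$ lies in $\mathcal E$ and so is orthogonal to $Y$.

The remainders in Lemma 2 are $O_p(\Lambda)=o_p(\sqrt M)$. It follows that $\zeta(Y)=o_p(\sqrt M)$ on $\Omega'$. But $\zeta(Y)/(\sqrt2\|Y\|_F)\to_dN(0,1)$ by Lyapunov's theorem. Hence $P(\Omega')\to0$.

**Proof of 3b.** Use the coordinates $(D,\sigma^2)$. At $D=0$, $\ell^R$ is maximized by $\hat\sigma^2=\|K^Ty\|^2/M$, which is almost surely positive. Near $(0,\hat\sigma^2)$, for $D\succeq0$,
$$\ell^R(D,\sigma^2)\le\ell^R(0,\hat\sigma^2)+O(\operatorname{tr}D).$$
There the penalty is at least a positive multiple of $\sum_jD_{jj}^{1/2}$, which dominates the last term. ∎

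### A.7 Verification of the Examples

**Example 1.** There are constants $b_1,b_2>0$ such that $\|\Sigma(u)\|_F^2\ge b_1M$ and $\|\Sigma(u)\|\le b_2$ for all unit $u$. Hence
$$s_{\lceil M/\kappa\rceil}\{\Sigma(u)\}^2\ge b_1-b_2^2/\kappa,$$
and Assumption 2 holds for all large $\kappa$. The remaining conditions follow by substitution, since $k$ is bounded and $C$ is a power of $\log M$.

**Example 2.** Constants here depend only on $m$ and the bound on the covariates. Define $\bar V(u)$ by replacing each $\alpha_a$ in $V(u)$ by its expectation. Hoeffding's inequality gives $\|V(u)-\bar V(u)\|\le O_p(\nu)\|u\|_1$, uniformly in $u$.

The blocks of $\bar V(u)$ are $(u_d-\operatorname{tr}U)I+Z_iUZ_i^T$, where $U$ is now the symmetric matrix formed from $u_1,\dots,u_{d-1}$. At a given position in the block, the entry is $x_i^Tu$, for independent vectors $x_i$ with bounded coordinates.

Let $\|u\|=1$. The inequalities of Hoeffding and Hanson–Wright bound the fourth moments of all entries by a constant. A diagonal entry has second moment at least $u_d^2$. An off-diagonal entry has second moment $\|U\|_F^2\ge1-u_d^2$. By the Paley–Zygmund inequality, at one of the positions $(1,1)$ and $(1,2)$ we have $P(|x_i^Tu|\ge2b)\ge2b$ for all $i$, where $b>0$ is a constant.

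For the lower bound in Assumption 2, it suffices to treat unit $u$ with $\|u\|_1\le1/\tau$. We use the small-ball method of Mendelson (2015). Let $\psi(x)=\min\{1,(|x|/b-1)_+\}$. By symmetrization and contraction, the averages $n^{-1}\sum\psi(x_i^Tu)$ deviate from their means by $O_p(\nu/\tau)=o_p(1)$, uniformly over these $u$.

With probability tending to one, therefore, at least $bn$ blocks of $\bar V(u)$ have norm at least $b$, for every such $u$. Then $s_{\lceil bn\rceil}\{V(u)\}\ge b/2$. The matrix $KK^TV(u)KK^T$ differs from $V(u)$ by rank at most $2p$, so
$$s_j\{\Sigma(u)\}\ge s_{j+2p}\{V(u)\}.$$
This proves the lower bound for $p\le bn/4$ and large $\kappa$.

For the upper bound, put $t=\lceil\tau^{-2}\rceil$. At a given position, let $\Phi$ be the supremum of $\sum_i(x_i^Tu)^2$ over unit vectors with at most $t$ nonzero coordinates. Lemma 3.5 of Rudelson and Vershynin (2006) concerns $n\le d$ fixed vectors with bounded coordinates and independent signs $g_i$. It states that, with the supremum over the same $u$,
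$$E_g\sup_u\Big|\sum_ig_i(x_i^Tu)^2\Big|=O\{(t\log^2t\,\log d\,\log n)^{1/2}\}\,\Phi^{1/2}.$$
Symmetrization gives $E\Phi\le O(n)+O(\sqrt n)(E\Phi)^{1/2}$. Hence $\Phi=O_p(n)$.

Split an arbitrary $u$ into blocks of $t$ coordinates in order of decreasing magnitude. This gives
$$\Big\{\sum_i(x_i^Tu)^2\Big\}^{1/2}\le\Phi^{1/2}(\|u\|+t^{-1/2}\|u\|_1).$$
Sum over the $m^2$ positions and add the error from replacing $V$ by $\bar V$. Since $\|\Sigma(u)\|_F\le\|V(u)\|_F$, the upper bound follows. ∎
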